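\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Model Splitting with Dynamic Quantization at the Optimal Rate:\\ The Price of Multi-Round Privacy in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
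\maketitle

\begin{abstract}
Wang, Cao, Jin and Chow combined model splitting with dynamic quantization to obtain private federated learning with error $\mathcal O(1/T)$. Their theorem assumes bounded gradients and bounded models, uses $\Theta(t)$ exchanges in learning round $t$, and is paired with a privacy guarantee for one round at a time. We remove these restrictions and determine how the number of rounds depends on the privacy level. Suppose that $M$ of $N$ clients are drawn per round and each makes $E$ stochastic gradient calls. Our first scheme uses one upload per draw, at any fixed bit width, and the whole transcript depends on the honest losses only through their weighted sum. Its error is $\mathcal O(\sigma^2/(\mu MET))$ plus an exponentially decaying term. Our second scheme reveals only sums over groups of $k$ clients. With equal weights, exact gradients and a large condition number $\kappa$, it reaches relative error $\varrho$ in $\mathcal O(\tau_k\sqrt\kappa\log(1/\varrho))$ rounds for every $k\ge3$. Here $\tau_k$ is of order $\lceil N^{1-1/k}/M\rceil$ for fixed $k$ and $\lceil N\log N/M\rceil$ for $k=N$. We prove a matching lower bound in high dimension for all protocols, with unlimited messages and any finite privacy budget. For $k=2$ the bounds match within a factor $\log^3N$.
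\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay with the clients \cite{fedavg}. The uploads are nevertheless costly and informative, so one would like to compress them and to hide them. Added noise and a fixed quantizer achieve these goals at some loss of accuracy.

Wang, Cao, Jin and Chow \cite{wang} proposed MSPDQ-FL to avoid that loss. A client splits its model into visible and invisible parts and uploads the visible part through a quantizer whose range shrinks. Their main theorem \cite[Theorem 3]{wang} gives error $\mathcal O(1/T)$ for smooth strongly convex losses under random participation. Its constant depends on bounds for the gradients, the local models and the heterogeneity. Learning round $t$ requires $\Theta(t)$ exchanges, and privacy means that the local models consistent with one learning round form a set of infinite diameter. They list as future work the removal of the gradient bound and the tradeoff between privacy level and communication cost.

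Privacy over many rounds is a separate difficulty. Secure aggregation reveals only the sum of the uploads in a round \cite{secagg,torus}. So et al.\ \cite{so} showed that the sums over changing random cohorts can jointly expose individual clients. They proposed fixed groups of $k$ clients that take part together, and proved an $\mathcal O(1/T)$ rate under bounded gradients. Their method needs a whole group to be available in one round. Ball et al.\ \cite{ball} showed how to aggregate securely across cohorts. Gupta et al.\ \cite{gupta} protect the affine parts of the losses over an entire execution by zero-sum perturbations, and extend this to coefficients of univariate polynomials.

Without privacy, much faster methods are known. With one random client per round, $\mathcal O((N+\sqrt{N\kappa})\log(1/\varrho))$ rounds suffice for small relative error $\varrho$ \cite{rgem}; see also \cite{katyusha}. The term $\sqrt{N\kappa}\log(1/\varrho)$ is optimal \cite{ws}. For identical losses and full participation, a number of bits logarithmic in the horizon suffices \cite{ceal}. Oracle lower bounds are also known under record-level differential privacy \cite{menart}, which is a different requirement from hiding how a sum is divided among clients. We know of no earlier result that determines the cost in rounds of the latter.

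The contributions are as follows.
\begin{itemize}
\item We give a torus-splitting scheme with dynamic quantization, TSDQ-FL. It hides the decomposition of the global loss perfectly, over all rounds and against any coalition (Theorem \ref{t1}).
\item We prove that TSDQ-FL has the optimal leading error $\sigma^2/(\mu MET)$ at any fixed bit width, with one upload per draw. No bound on gradients, local models or heterogeneity is used (Theorem \ref{t2}).
\item We give a group-splitting scheme, GSDQ-FL, that reveals only sums over groups of size $k$. It makes one accelerated step in about the time needed for the \emph{first} group to be completely drawn (Theorem \ref{t3}).
\item We prove that no private protocol is faster (Theorem \ref{t4}). For ill-conditioned problems this settles the tradeoff up to absolute constants for all $k\geq3$, and up to $\log^3N$ for $k=2$.
\end{itemize}

Several ingredients are borrowed. Zero-sum masks come from \cite{secagg}, their use on the torus from \cite{torus}, and modular wrapping of individual updates from \cite{auto}. The optimizer uses gradient extrapolation \cite{rgem}, negative momentum \cite{katyusha}, nested reference points \cite{snvrg}, restarts \cite{gl} and majority selection \cite{ny}. The hard instance adapts the chains of \cite{as,ws}. The main new steps are a momentum rule acting on all dyadic time scales and a hybrid argument that turns privacy into waiting time.

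\textit{Organization:} Section II states the model. Sections III and IV treat the two schemes and the lower bound. Section V discusses the scope of the results, and Section VI concludes. The longer proofs are in the appendices.

\textit{Notations:} Vectors are bold and $\|\cdot\|$ is the Euclidean norm. Rounding and reduction modulo $1$ act coordinatewise. The letters $c,C$ denote positive absolute constants whose values may change.

\section{Preliminaries}
\subsection{System Model}
A server and $N\ge2$ clients minimize $F=\sum_ip_iF_i$ over $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. Write $\bw^*$ for the minimizer, $F^*=F(\bw^*)$ and $p_{\min}=\min_ip_i$.

\begin{assumption}\label{a1}
1) Each $F_i$ is $\mu$-strongly convex and $L$-smooth.
2) An oracle call of client $i$ at $\bw$ returns $\nabla F_i(\bw)$ plus fresh noise. The law of the noise depends only on $i$ and $\bw$, and has mean zero and second moment at most $\sigma_i^2$.
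\end{assumption}

An \emph{instance} is a choice of losses and noise laws satisfying Assumption \ref{a1}. Put $\kappa=L/\mu$ and $\sigma^2=\sum_ip_i\sigma_i^2$. The weights, the numbers $\mu,L,\sigma,\Delta$ and a starting point $\bw_0$ are public. Accuracy is required when $F(\bw_0)-F^*\le\Delta$. Privacy is required for all instances.

In each round, $M$ clients are drawn independently with probabilities $p_1,\dots,p_N$, as in \cite{wang}. The sequence of draws is the \emph{schedule}, and the protocol does not control it. A draw lets the client receive a real-valued broadcast, make $E$ oracle calls and upload $Bd$ bits. Repeated draws count separately, and clients keep their state between draws. After $T$ rounds the server outputs $\bw_T$.

\subsection{Threat Model}
As in \cite{wang}, an honest-but-curious server colludes with a set $\mathcal A_c$ of clients, and there is a trusted authority. In our schemes the authority only hands out keys that are independent of the data. The \emph{view} consists of the schedule and all randomness, messages, oracle queries and answers of the server and of $\mathcal A_c$.

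Fix a public partition of the clients into $n=N/k$ groups of size $k\ge2$. Two instances are \emph{$\mathcal A_c$-equivalent} if they have the same noise laws, the same $F_i$ for $i\in\mathcal A_c$, and the same sum $\sum_{i\in\mathcal G}p_iF_i$ for each group $\mathcal G$.

\begin{definition}\label{d1}
A protocol is $(k,\epsilon)$-private if, for every $\mathcal A_c$, every two $\mathcal A_c$-equivalent instances $I,I'$ and every measurable set $\mathcal S$,
\[
\Pr\nolimits_I(\mathrm{view}\in\mathcal S)\le e^\epsilon\Pr\nolimits_{I'}(\mathrm{view}\in\mathcal S).
\]
\end{definition}

Measuring privacy by the group size follows \cite{so}. The strongest case is $(N,0)$, which implies all the others.

\begin{remark}
Let $i,j$ be honest members of one group. Add $\ip{\be}{\bw}/p_i$ to $F_i$ and subtract $\ip{\be}{\bw}/p_j$ from $F_j$. This moves the local gradients and the local minimizer of $i$ arbitrarily far, and for $\epsilon=0$ the law of the view does not change. Thus Definition \ref{d1} gives infinite diameter in the spirit of \cite{wang}, jointly over all rounds. It also covers nonlinear changes of the losses.
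\end{remark}

\section{TSDQ-FL: Torus Splitting with Dynamic Quantization}
\subsection{The Proposed Scheme: TSDQ-FL}
\emph{1) Splitting and quantization.} For a public radius $R>0$, set
\begin{equation}\label{bits}
b=\big\lceil\log_2(2^{16}N^3\kappa^7\sqrt d)\big\rceil,\qquad \chi(R)=\frac{\mu R}{2^{11}\kappa^6}.
\end{equation}
To aggregate vectors $\by_i$, each group $\mathcal G$ receives fresh keys $\bu_i\in[0,1)^d$. They are uniform subject to $\sum_{i\in\mathcal G}\bu_i=\mathbf 0\bmod1$, and independent across groups. Client $i$ splits $\by_i/(16LR)$ into the visible part
\[
\by_i^\alpha=\big(\by_i/(16LR)+\bu_i\big)\bmod 1
\]
and an invisible remainder. It uploads $2^{-b}\lfloor2^b\by_i^\alpha\rfloor$, possibly over several draws. To decode a union $\mathcal U$ of groups, the server adds their uploads, reduces the result modulo $1$ to $[-\frac12,\frac12)^d$, and multiplies by $16LR$.

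\begin{lemma}\label{l1}
1) If $\|\sum_{i\in\mathcal U}\by_i\|\le4LR$, the decoded vector is within $\chi(R)/(2N^2)$ of this sum.
2) Given all inputs and the keys of $\mathcal A_c$, the law of the honest visible parts depends on the inputs only through the sums $\sum_{i\in\mathcal G\setminus\mathcal A_c}\by_i$.
\end{lemma}
\begin{proof}
The keys cancel. Each coordinate of the scaled sum lies in $[-\frac14,\frac14]$, and rounding lowers it by less than $N2^{-b}<\frac14$. Hence no wrap-around occurs, and the error is at most $16LRN\sqrt d\,2^{-b}\le\chi(R)/(2N^2)$. For 2), the honest keys of a group are conditionally uniform among tuples with a prescribed sum modulo $1$. Translating them by the scaled inputs gives the uniform law on tuples with the translated sum.
\end{proof}

Only the sum must lie in the quantization range, so heterogeneity plays no role. Rounding takes place after splitting, so it leaks nothing further.

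\emph{2) Measuring the global gradient.} A \emph{frame} consists of
\begin{equation}\label{tau}
\tau=\left\lceil\frac{\max\{8\ln(2N),\,2\lceil b/B\rceil\}}{Mp_{\min}}\right\rceil
\end{equation}
consecutive rounds. It is \emph{good} if each client $i$ is drawn at least $Mp_i\tau/2$ times. By Chernoff's bound and a union bound, this has probability at least $1/2$. A \emph{measurement} at $\bx$ with $f$ frames has two steps. Until $f$ good frames have passed, each client averages its oracle answers at $\bx$, and it then sets $\by_i$ to $p_i$ times that average. Next the clients upload their $bd$ bits, which is finished by the end of the next good frame. The server decodes the sum over all clients.

\emph{3) A run.} Let
\[
a=\frac1{10\sqrt\kappa},\qquad m=\lceil1280\sqrt\kappa\rceil,\qquad\theta_\ell=\frac1{(\ell+1)(\ell+2)}\quad(\ell\ge0).
\]
A run takes a closed ball $\mathcal X$ of radius $R$, a point $\bx_0=\bz_0\in\mathcal X$ and a depth $J\ge0$. Let $\ell(t)$ be the largest $\ell\le J$ such that $2^\ell$ divides $t$. After computing $\bx_t$, the server obtains an estimate $\bg_t$ of $\nabla F(\bx_t)$. With $\bg_{-1}=\bg_0$, it sets, for $t=1,\dots,m$,
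\begin{align}
\bz_t&=\arg\min_{\bz\in\mathcal X}\Big\{a\ip{2\bg_{t-1}-\bg_{t-2}}{\bz}+\frac\mu2\sum_{\ell\le\ell(t)}\theta_\ell\|\bz-\bz_{t-2^\ell}\|^2\Big\},\label{z}\\
\bx_t&=\frac{a\bz_t+\sum_{\ell\le\ell(t)}\theta_\ell\bx_{t-2^\ell}}{a+\sum_{\ell\le\ell(t)}\theta_\ell}.\label{x}
\end{align}
The run returns $\bar\bx=\frac1m\sum_{t=1}^m\bx_t\in\mathcal X$.

\emph{4) The stages.} TSDQ-FL uses a single group and $J=0$. Given $T$, define
\begin{gather*}
H=\Big\lfloor\frac T{36\tau(m+1)}\Big\rfloor,\qquad\Delta_*=\max\Big\{16^{-H}\Delta,\frac{\sigma^2}{\mu MET}\Big\},\\
S=\max\{0,\lfloor\log_{16}(\Delta/\Delta_*)\rfloor\},\qquad S_1=\max\{0,S-\lceil3\log_4\kappa\rceil\},\\
\Delta_s=16^{-s}\Delta,\qquad R_s=\sqrt{2\Delta_s/\mu},\qquad f_s=\lceil2^{s-S}H\rceil.
\end{gather*}
Start with $\bw^{(0)}=\bw_0$. Stage $s=0,\dots,S-1$ performs one run from $\bw^{(s)}$, with $f_s$ frames per measurement, and returns $\bw^{(s+1)}$.
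\begin{itemize}
\item If $s<S_1$, the ball has center $\bw^{(s)}$ and radius $R_s$. Three measurements are made at each $\bx_t$, and $\bg_t$ is a member of a closest pair among them.
\item If $s\ge S_1$, the ball has center $\bw^{(S_1)}$ and radius $R_{S_1}$, and $\bg_t$ is a single measurement.
\end{itemize}
The output is $\bw^{(S)}$ if all stages finish within $T$ rounds, and $\bw_0$ otherwise.

\subsection{The Property of Privacy Preservation}
\begin{theorem}\label{t1}
TSDQ-FL is $(N,0)$-private.
\end{theorem}
\begin{proof}
We argue for an arbitrary partition. Condition on the schedule and the server's coins, and enlarge the view by all unquantized visible parts. We show by induction over the aggregations that the enlarged view has the same law under two equivalent instances.

The earlier view determines the next query point $\bx$ and the radius. The new keys and oracle answers of $\mathcal A_c$ have the same conditional law under both instances, and they are independent of the honest inputs. By Lemma \ref{l1}, the rest of the new view is generated from them and from the sums $\sum_{i\in\mathcal G\setminus\mathcal A_c}\by_i$, by a rule that does not depend on the instance. Each such sum is $\sum_{i\in\mathcal G\setminus\mathcal A_c}p_i\nabla F_i(\bx)$ plus averaged fresh noise. By equivalence, the first terms agree and the noise terms have the same joint law.
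\end{proof}

\subsection{Convergence Analysis}
\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold and $F(\bw_0)-F^*\le\Delta$. For all integers $B,M,E,T\ge1$, TSDQ-FL satisfies
\begin{equation}\label{main}
\E F(\bw_T)-F^*\le C\Delta\exp\Big(-\frac{cT}{\tau\sqrt\kappa}\Big)+\frac{C\sigma^2}{\mu MET}.
\end{equation}
Each client uploads at most $3(m+1)Sbd$ bits in total.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
Let $G\ge\sigma^2$ be the second-moment bound on gradients assumed in \cite{wang}. For large $T$, the bound of \cite[Theorem 3]{wang} is at least of order $\kappa EG/(\mu MT)$, even if its time index counts local steps. The leading term of \eqref{main} is smaller by a factor of order at least $\kappa E^2$, and it does not depend on $B$. Relative error $\varrho$ now costs $\mathcal O(N\lceil b/B\rceil\sqrt\kappa\log(1/\varrho))$ uploads, whereas the bound of \cite[Proposition 3]{wang} grows as $\varrho^{-2}$. If $T$ is unknown, run the horizons $1,2,4,\dots$ in turn and output the last completed result. Then \eqref{main} holds at all times, with other constants.
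\end{remark}

\section{Group Splitting and the Privacy--Communication Tradeoff}
In this section $p_i=1/N$. Define
\begin{equation}\label{tauk}
\lambda_k=-\ln\Big(1-\Big(\frac k{2N}\Big)^{1/k}\Big),\qquad\tau_k=\Big\lceil\frac{N\lambda_k}M\Big\rceil.
\end{equation}
This is the time scale on which some group first has all its members drawn. For fixed $k$ it is of order $\lceil N^{1-1/k}/M\rceil$, as in the birthday problem. At the other end, $\ln N\le\lambda_N\le\ln(2N)$.

\subsection{The Proposed Scheme: GSDQ-FL}
Assume $\sigma=0$, $E\ge2$ and $B\ge b$. GSDQ-FL uses keys that cancel within each group, and runs of depth $J=\lceil2\log_2N\rceil$. For $\ell<J$, put
\begin{equation}\label{q}
q_\ell=\frac1{1+n\theta_\ell^24^{-\ell}},\qquad\nu_\ell=-\ln(1-q_\ell^{1/k}).
\end{equation}
If $\ell(t)=J$, then $\bg_t$ is a measurement with $f=1$. If $\ell(t)=\ell<J$, the server samples a Poisson number with mean $N\nu_\ell$ and uses that many draws, starting with a new round. The clients in these draws split and upload
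\[
\by_i=\big(\nabla F_i(\bx_t)-\nabla F_i(\bx_{t-2^\ell})\big)/N.
\]
A group is \emph{complete} if all its members appear in these draws. The server decodes the union of the complete groups, divides by $q_\ell$, and adds the result to $\bg_{t-2^\ell}$ to obtain $\bg_t$. Gradient differences over short time lags are thus estimated quickly from a few groups, and those over long lags from many.

Start with $\bw^{(0)}=\bw_0$ and $\Delta_0=\Delta$. Stage $s$ performs one run from $\bw^{(s)}$ in the ball with that center and radius $R_s=\sqrt{2\Delta_s/\mu}$, and returns $\bw^{(s+1)}$. It then takes one more measurement $\bg$ at $\bw^{(s+1)}$, with the same radius, and sets
\begin{equation}\label{adapt}
\Delta_{s+1}=(\|\bg\|+\chi(R_s))^2/(2\mu).
\end{equation}

\subsection{Privacy and Convergence Analysis}
\begin{proposition}
GSDQ-FL is $(k,0)$-private.
\end{proposition}
\begin{proof}
Define $\by_i$ and $\by_i^\alpha$ also for clients that are not drawn, and include all visible parts in the enlarged view. The honest input sum of a group is a gradient, or a difference of two gradients, of $\sum_{i\in\mathcal G\setminus\mathcal A_c}p_iF_i$. The query points and radii are functions of the earlier view. The induction in Theorem \ref{t1} therefore applies.
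\end{proof}

\begin{theorem}\label{t3}
Let Assumption \ref{a1} hold with $\sigma=0$, and let $F(\bw_0)-F^*\le\Delta$, $E\ge2$, $B\ge b$ and $0<\varrho\le1/2$. With probability at least $2/3$, GSDQ-FL with $\lceil\log_{16}(12/\varrho)\rceil$ stages has error at most $\varrho\Delta$ and ends within
\[
C\big(\tau_N+\Lambda_k\tau_k\sqrt\kappa\big)\ln(1/\varrho)
\]
rounds. Here $\Lambda_k=1$ for $k\ge3$ and $\Lambda_2=\ln^3(2N)$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{A Lower Bound for All Private Protocols}
For the converse we allow a much larger class of protocols. The parties may have any correlated randomness that is independent of the instance. Before and after the local computation of each round, they may exchange unlimited messages with each other and with the trusted authority. We keep only the following rules: the losses are accessed through the oracles, only drawn clients call them, and no communication occurs during the $E$ adaptive local calls.

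\begin{theorem}\label{t4}
Let $\kappa\ge2$, $k\ge2$, $\epsilon<\infty$ and $T\ge1$. There is a $d_0$, depending on the parameters but not on the protocol, such that the following holds for $d\ge d_0$. For every $(k,\epsilon)$-private protocol there is a noiseless instance with $F(\bw_0)-F^*\le\Delta$ on which
\begin{equation}\label{lower}
\Pr\Big\{F(\bw_T)-F^*\ge c\Delta\exp\Big(-\frac{CT}{\tau_k\sqrt\kappa}\Big)\Big\}\ge\frac12.
\end{equation}
For $\sigma>0$, there is also an instance with $F(\bw_0)-F^*\le\Delta$ on which the expected error is at least $c\min\{\Delta,\sigma^2/(\mu MET)\}$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The idea is as follows. Privacy lets us move a part of the loss to an absent client of the same group. While that client is absent, deleting an unexplored part of its loss has no effect on the execution. Repeating the two operations removes this part from the objective altogether. A client that does not hold the part can therefore learn nothing about it until some group has been completely drawn.

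Theorems \ref{t3} and \ref{t4} give the tradeoff.

\begin{corollary}\label{c1}
Let $T_k(\varrho)$ be the least number of rounds in which, in every dimension, a $(k,\epsilon)$-private protocol guarantees error at most $\varrho\Delta$ with probability $2/3$ on noiseless instances. Suppose that $E\ge2$, $\epsilon<\infty$, $\kappa\ge\max\{2,(\tau_N/\tau_k)^2\}$ and $\varrho\le c$. Then, with absolute constants,
\[
T_k(\varrho)=\Theta\big(\tau_k\sqrt\kappa\ln(1/\varrho)\big)\qquad\text{for all }k\ge3.
\]
For $k=2$ the same holds within a factor $\ln^3(2N)$.
\end{corollary}

\begin{remark}
If $B\ge b/\ln N$, then $\tau=\Theta(\tau_N)$. Both terms of \eqref{main} are then optimal in high dimension, up to absolute constants in the factors and the exponent, and up to the trivial bound $\Delta$.
\end{remark}

\section{Discussion}
\subsection{The price of privacy}
Take $M=1$ and compare the coefficients of $\sqrt\kappa\log(1/\varrho)$. Without privacy the optimal coefficient is $\sqrt N$ \cite{rgem,ws}. Pairs cost at most a polylogarithmic factor more. Groups of fixed size $k\ge3$ give $N^{1-1/k}$, and full privacy gives $N\log N$. In high dimension, neither a larger finite $\epsilon$ nor more local steps reduce these orders. The lower bound uses only coalitions of the server with one client.

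\subsection{The role of the keys}
Our schemes ask more of the authority than \cite{wang} does, since every aggregation uses fresh real-valued keys. Some secret resource is necessary for perfect privacy, by the cut-and-paste argument of \cite{bjks}. Suppose that the clients have independent coins and exchange finite messages only with the server. The probability of a transcript then factors over the clients. For two members of a group, write it as $U_{\be}V_{\be'}$, where $\be,\be'$ are linear terms added to their weighted losses. Perfect privacy gives $U_{\be}V_{\mathbf 0}=U_{\mathbf 0}V_{\be}$. Summing over transcripts, $\sum\sqrt{U_{\mathbf 0}V_{\mathbf 0}U_{\be}V_{\be}}=1$. So the shifts $(\mathbf 0,\mathbf 0)$ and $(\be,\be)$ give the same transcript law, although their minimizers differ.

\subsection{Limitations}
Definition \ref{d1} does not hide the group sums or the noise laws, and it is not record-level differential privacy. Theorem \ref{t4} needs high dimension and does not treat an additive privacy slack. For $k<N$, the tradeoff is determined only for exact gradients. The logarithmic gap at $k=2$ and the well-conditioned case remain open. The constants are not optimized, and we report no experiments.

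\section{Conclusion}
Model splitting with a finite-bit dynamic quantizer can attain the optimal statistical rate while hiding the individual losses over the whole execution. Bounded gradients, bounded models and inner consensus rounds are unnecessary. The remaining cost of privacy is a waiting time per accelerated step, which ranges from a birthday time for small groups to a coupon-collector time for full privacy.

\appendices
\section{Proof of Theorem \ref{t2}}
\subsection{Notations}
Let $\delta(\bx)=F(\bx)-F^*$ and $D(\bx,\by)=F(\bx)-F(\by)-\ip{\nabla F(\by)}{\bx-\by}$. A convex $L$-smooth function $f$ satisfies $\|\nabla f(\bx)-\nabla f(\by)\|^2\le2L(f(\bx)-f(\by)-\ip{\nabla f(\by)}{\bx-\by})$ \cite[Theorem 2.1.5]{nesterov}. Hence
\begin{equation}\label{coco}
\|\nabla F(\bx)-\nabla F(\by)\|^2\le\sum_ip_i\|\nabla F_i(\bx)-\nabla F_i(\by)\|^2\le2LD(\bx,\by).
\end{equation}

Arrange the steps $0,\dots,m$ of a run in a forest. Steps with $\ell(t)=J$ are roots. Every other step has the parent $\pi(t)=t-2^{\ell(t)}$. Write $s\preceq t$ if $s$ is $t$ or an ancestor of $t$. Within $\{0,\dots,m\}$, the children of $s$ are the steps $s+2^j$ with $j<\ell(s)$, and its subtree is $[s,s+2^{\ell(s)})$. Let $m_s\le2^{\ell(s)}$ count the $t\in\{1,\dots,m\}$ with $s\preceq t$. Put $h_t=4^{\ell(t)}/\theta_{\ell(t)}\ge2$ and
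\[
\mathcal D=\sum_{t=1}^m\sum_{\ell\le\ell(t)}\theta_\ell D(\bx_{t-2^\ell},\bx_t),\qquad
\mathcal Z=\sum_{t=1}^m\sum_{\ell\le\ell(t)}\theta_\ell\|\bz_t-\bz_{t-2^\ell}\|^2.
\]

\subsection{Supporting Lemma}
The following deterministic inequality serves both schemes.

\begin{lemma}\label{l2}
Let $\bw^*\in\mathcal X$. Suppose that $\bg_t=\nabla F(\bx_t)+\be_t+\bm\phi_t$ for $0\le t\le m$, where $\be_t=\sum_{s\preceq t}\bxi_s$ and $\|\bm\phi_t\|\le\phi\le\mu R/300$. Put $\mathcal M=\sum_sm_s\ip{\bxi_s}{\bz_s-\bw^*}$. Then
\[
\delta(\bar\bx)\le\frac{\delta(\bx_0)}{64}+3\phi R-\frac{\mathcal M}m+\frac1{am}\Big(\frac{13a^2}\mu\sum_{t=0}^mh_t\|\be_t\|^2-\frac34\mathcal D\Big).
\]
\end{lemma}
\begin{proof}
Write $\delta_t=\delta(\bx_t)$ and $\hat\bg_t=2\bg_{t-1}-\bg_{t-2}$. Sums over $t$ run from $1$ to $m$ unless stated otherwise. By \eqref{x}, $a(\bz_t-\bx_t)=\sum_{\ell\le\ell(t)}\theta_\ell(\bx_t-\bx_{t-2^\ell})$. With convexity, this gives
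\[
a\ip{\nabla F(\bx_t)}{\bz_t-\bw^*}\ge a\delta_t+\sum_{\ell\le\ell(t)}\theta_\ell\big(\delta_t-\delta_{t-2^\ell}+D(\bx_{t-2^\ell},\bx_t)\big).
\]
For each $\ell$, the differences telescope over the multiples of $2^\ell$. Since $\sum_\ell\theta_\ell\le1$,
\begin{equation}\label{e1}
a\sum_t\delta_t\le\delta_0-\mathcal D+a\sum_t\ip{\hat\bg_t+(\bg_t-\hat\bg_t)-\be_t-\bm\phi_t}{\bz_t-\bw^*}.
\end{equation}
We bound the four parts of the last sum in turn.

First, the optimality condition for \eqref{z} gives
\[
a\ip{\hat\bg_t}{\bz_t-\bw^*}\le\frac\mu2\sum_{\ell\le\ell(t)}\theta_\ell\big(\|\bz_{t-2^\ell}-\bw^*\|^2-\|\bz_t-\bw^*\|^2-\|\bz_t-\bz_{t-2^\ell}\|^2\big).
\]
Telescope again, using $\theta_0=\frac12$ and $\frac\mu2\|\bz_0-\bw^*\|^2\le\delta_0$:
\begin{equation}\label{e2}
a\sum_t\ip{\hat\bg_t}{\bz_t-\bw^*}\le\delta_0-\frac\mu4\|\bz_m-\bw^*\|^2-\frac\mu2\mathcal Z.
\end{equation}

Second, put $\br_t=\bg_t-\bg_{t-1}$, so that $\br_0=\mathbf 0$ and $\bg_t-\hat\bg_t=\br_t-\br_{t-1}$. Summation by parts and Young's inequality give
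\begin{align}
a\sum_t\ip{\bg_t-\hat\bg_t}{\bz_t-\bw^*}&=a\ip{\br_m}{\bz_m-\bw^*}-a\sum_{t<m}\ip{\br_t}{\bz_{t+1}-\bz_t}\nonumber\\
&\le\frac\mu8\|\bz_m-\bw^*\|^2+\frac\mu4\mathcal Z+\frac{2a^2}\mu\sum_t\|\br_t\|^2.\label{e3}
\end{align}
Split $\br_t$ into the increments of $\nabla F(\bx_t)$, $\be_t$ and $\bm\phi_t$. By \eqref{coco} and $\sum_tD(\bx_{t-1},\bx_t)\le2\mathcal D$,
\begin{equation}\label{e4}
\sum_t\|\br_t\|^2\le12L\mathcal D+12\sum_{t=0}^m\|\be_t\|^2+12m\phi^2.
\end{equation}

Third, expand $\bz_t-\bz_s$ along the path from $s$ to $t$. This gives the identity
\[
\sum_t\ip{\be_t}{\bz_t-\bw^*}=\mathcal M+\sum_{u\text{ not a root}}m_u\ip{\be_{\pi(u)}}{\bz_u-\bz_{\pi(u)}}.
\]
After multiplication by $a$, the term indexed by $u$ has absolute value at most
$\frac\mu4\theta_{\ell(u)}\|\bz_u-\bz_{\pi(u)}\|^2+\frac{a^2}\mu h_u\|\be_{\pi(u)}\|^2$.
The weights $h_u$ of the children of $s$ sum to at most $\sum_{j<\ell(s)}4^j/\theta_j\le h_s$. Therefore
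\begin{equation}\label{e5}
-a\sum_t\ip{\be_t}{\bz_t-\bw^*}\le-a\mathcal M+\frac\mu4\mathcal Z+\frac{a^2}\mu\sum_{t=0}^mh_t\|\be_t\|^2.
\end{equation}

Fourth, the terms $\bm\phi_t$ contribute at most $2am\phi R$. Insert this and \eqref{e2}--\eqref{e5} into \eqref{e1}, and use $h_t\ge2$:
\[
a\sum_t\delta_t\le2\delta_0-(1-24a^2\kappa)\mathcal D-a\mathcal M+\frac{13a^2}\mu\sum_{t=0}^mh_t\|\be_t\|^2+am\Big(2\phi R+\frac{24a\phi^2}\mu\Big).
\]
Here $24a^2\kappa<\frac14$ and $24a\phi/\mu\le R$. Divide by $am\ge128$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
The bit count holds because there are at most $3(m+1)S$ measurements. For \eqref{main} it suffices to show $\E\delta(\bw_T)\le C\Delta_*$. If $S=0$, then $\Delta<16\Delta_*$ and we are done. Otherwise $1\le S\le H$ and $\Delta_*\le\Delta_S<16\Delta_*$.

\emph{Time.} The stages need at most $3(m+1)\sum_s(f_s+1)\le3(m+1)(H+2S)\le9(m+1)H$ good frames. The horizon contains at least $36(m+1)H$ independent frames. By Hoeffding's inequality, the stages fail to finish with probability at most $e^{-36(m+1)H/8}\le16^{-H}$. This event contributes at most $\Delta_*$.

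It remains to bound $\E\delta(\bw^{(S)})$ when the stages are run to completion. Condition on the schedule. In a measurement of stage $s$, the noise $\sum_i\by_i-\nabla F(\bx)$ has conditional mean zero. Its conditional second moment is at most
\begin{equation}\label{V}
V_s=\frac{2\sigma^2}{EM\tau f_s}\le C\,2^{S-s}\mu\sqrt\kappa\,\Delta_S,
\end{equation}
where we used $\tau H\ge T/(72(m+1))$. Note also that $\|\nabla F\|\le2LR$ on any ball of radius $R$ that contains $\bw^*$.

\emph{Stages $s<S_1$.} Say that stage $s$ \emph{fails} if $\delta(\bw^{(s+1)})>\Delta_{s+1}$, and put $j=S-s$. If no earlier stage failed, then $\bw^*$ lies in the current ball. By Lemma \ref{l1}, a measurement with noise of norm at most $\mu R_s/1800$ has error at most $\mu R_s/900$. By \eqref{V} and Chebyshev's inequality, larger noise has probability at most $C\sqrt\kappa\,8^{-j}$.

If two of the three measurements have error at most $\mu R_s/900$, then each member of a closest pair has error at most $\mu R_s/300$. If this happens at every step, Lemma \ref{l2} with $\bxi_t=\mathbf 0$ gives
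\[
\delta(\bw^{(s+1)})\le\Delta_s/64+\Delta_s/50\le\Delta_{s+1}.
\]
The three noises are conditionally independent. Hence stage $s$ is the first to fail with probability at most $C\kappa^{3/2}64^{-j}$. In that case $\|\bw^{(S)}-\bw^*\|\le R_s+\sum_{s'\ge s}R_{s'}\le3R_s$, so $\delta(\bw^{(S)})\le9\kappa16^j\Delta_S$. All failures together contribute at most
\[
C\kappa^{5/2}\Delta_S\sum_{j>3\log_4\kappa}4^{-j}\le C\Delta_S.
\]

\emph{Stages $s\ge S_1$.} Suppose that no stage before $S_1$ failed. The fixed ball, of radius $R=R_{S_1}$, then contains $\bw^*$. Since $\Delta_{S_1}\le16\kappa^6\Delta_S$, we have $3\chi(R)R\le\Delta_S$.

Condition on the history before stage $s$. Let $\bxi_t$ be the noise at step $t$, and let $\mathcal W$ be the event that $\|\bxi_t\|>2LR$ for some $t$. Then $\Pr(\mathcal W)\le(m+1)V_s/(4L^2R^2)$, and on $\mathcal W$ the error is at most $2LR^2$. Outside $\mathcal W$, Lemmas \ref{l1} and \ref{l2} apply with $\be_t=\bxi_t$, $h_t=2$ and $\phi=\chi(R)$. The sum $\mathcal M$ is a martingale with $\E\mathcal M^2\le4R^2mV_s$, so
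\[
\E[-\mathcal M\mathbf 1_{\mathcal W^c}]=\E[\mathcal M\mathbf 1_{\mathcal W}]\le\sqrt{\E\mathcal M^2\,\Pr(\mathcal W)}\le(m+1)V_s/L.
\]
Together with \eqref{V}, this yields
\[
\E\delta(\bw^{(s+1)})\le\frac{\delta(\bw^{(s)})}{64}+\Delta_S+\frac{2V_s}L+\frac{52aV_s}\mu+\frac{(m+1)V_s}{2L}\le\frac{\delta(\bw^{(s)})}{64}+C2^{S-s}\Delta_S.
\]
Unrolling from $\delta(\bw^{(S_1)})\le16^{S-S_1}\Delta_S$ bounds the expected final error by $C\Delta_S$.
\end{proof}

\section{Proof of Theorem \ref{t3}}
\subsection{Supporting Lemma}
\begin{lemma}\label{l3}
Let $k_*=\min\{k,3\}$. Then $\nu_\ell\le C(4^\ell/\theta_\ell^2)^{1/k_*}\lambda_k$.
\end{lemma}
\begin{proof}
For $x>0$ put $u=1/(e^x-1)$ and $\omega(x)=((1+u)^k-1)/n$. The function $\omega$ is decreasing. Also $\omega(\nu_\ell)=\theta_\ell^24^{-\ell}<1$ and $\omega(\lambda_k)=2-1/n\in[1,2]$, so $\nu_\ell\ge\lambda_k$. Write
\[
nx^{k_*}\omega(x)=x^{k_*}\big((1+u)^{k_*}-1\big)\cdot\frac{\sum_{j=0}^{k-1}(1+u)^j}{\sum_{j=0}^{k_*-1}(1+u)^j}.
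\]
The fraction is nondecreasing in $u$, hence nonincreasing in $x$. The factor before it is one of two fixed functions. Each is positive and continuous, tends to $1$ as $x\to0$, and decreases on $[3,\infty)$, because $x^{k_*}u$ and $u$ do. Therefore $y^{k_*}\omega(y)\le Cx^{k_*}\omega(x)$ whenever $y\ge x$. Take $y=\nu_\ell$ and $x=\lambda_k$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
\emph{One stage.} Condition on the history before stage $s$, and suppose that $\delta(\bw^{(s)})\le\Delta_s$. Then the ball contains $\bw^*$, and every decoded sum has true norm at most $2LR_s$. Thus Lemma \ref{l1} applies throughout the stage. In particular, \eqref{adapt} gives $\delta(\bw^{(s+1)})\le\|\nabla F(\bw^{(s+1)})\|^2/(2\mu)\le\Delta_{s+1}$, so the supposition holds at all stages.

For roots put $\bxi_t=\mathbf 0$. For $\ell(t)=\ell<J$, put
\[
\bxi_t=\sum_{\mathcal G}\Big(\frac{\mathbf 1\{\mathcal G\text{ is complete}\}}{q_\ell}-1\Big)\sum_{i\in\mathcal G}\by_i.
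\]
Then $\bg_t$ has the form required in Lemma \ref{l2}, with $\bm\phi_t$ the rescaled decoding errors summed over $t$ and its ancestors. There are at most $J+1\le2N$ such steps, and $1/q_\ell\le N$. Hence $\|\bm\phi_t\|\le\chi(R_s)$.

The numbers of appearances of the clients are independent Poisson variables with mean $\nu_\ell$. So, given the past, the groups are complete independently with probability $q_\ell$. Thus the $\bxi_t$ are martingale differences and $\E\mathcal M=0$. By Cauchy--Schwarz, \eqref{coco} and \eqref{q},
\[
\E[\|\bxi_t\|^2\mid\text{past}]=\frac{1-q_\ell}{q_\ell}\sum_{\mathcal G}\Big\|\sum_{i\in\mathcal G}\by_i\Big\|^2\le2L\theta_\ell^24^{-\ell}D(\bx_{\pi(t)},\bx_t).
\]
A step $t$ of level $\ell$ has at most $2^{\ell-1-j}$ descendants of level $j<\ell$, so $\sum_{u\succeq t}h_u\le\frac32h_t$. By orthogonality,
\[
\E\sum_{t=0}^mh_t\|\be_t\|^2\le\frac32\sum_{t=0}^mh_t\E\|\bxi_t\|^2\le3L\,\E\mathcal D.
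\]
Since $39a^2\kappa<\frac34$, the last term in Lemma \ref{l2} has nonpositive mean. Put $\Phi_s=\delta(\bw^{(s)})+\Delta_s/\kappa$. Then
\[
\E\delta(\bw^{(s+1)})\le\delta(\bw^{(s)})/64+3\chi(R_s)R_s\le\Phi_s/64.
\]
From \eqref{adapt} and $\|\nabla F\|^2\le2L\delta$,
\[
\Delta_{s+1}\le2\kappa\delta(\bw^{(s+1)})+4\chi(R_s)^2/\mu\le2\kappa\delta(\bw^{(s+1)})+2^{-19}\Delta_s.
\]
Hence $\E\Phi_{s+1}\le(\frac3{64}+2^{-19})\Phi_s\le\Phi_s/16$. As $\Phi_0\le2\Delta$, Markov's inequality shows that the final error exceeds $\varrho\Delta$ with probability at most $1/6$.

\emph{Time.} A stage has at most $2+m/N^2$ measurements, each of expected length at most $4\tau$. Here $\tau\le C\tau_N\le CN^2$, so they take at most $C(\tau_N+m)$ rounds in expectation. There are at most $m2^{-\ell}$ steps of level $\ell<J$, each of expected length at most $1+N\nu_\ell/M$. By Lemma \ref{l3}, their expected total length is at most
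\[
Cm\tau_k\sum_{\ell<J}2^{-\ell}(4^\ell/\theta_\ell^2)^{1/k_*}.
\]
For $k_*=3$ the series converges. For $k_*=2$ the sum equals $\sum_{\ell<J}1/\theta_\ell\le CJ^3$. Sum over the stages, and apply Markov's inequality with failure probability $1/6$.
\end{proof}

\section{Proof of Theorem \ref{t4}}
\subsection{Additional Notations}
We may take $\bw_0=\mathbf 0$. Put $K_0=16\lceil T/\tau_k\rceil$, $K=4K_0+1$, $\mu'=5\mu/4$, $\beta=L/16$ and $\beta'=\beta\lfloor k/2\rfloor/k\ge L/48$. Let $q\in(0,1)$ solve $\mu'q=\beta'(1-q)^2$. Then
\begin{equation}\label{qq}
\ln(1/q)\le(1-q)/\sqrt q\le\sqrt{60/\kappa}.
\end{equation}
Choose $\bar K>K$ with $q^{2(\bar K-K)}\le\frac12$. Let $\bv_1,\dots,\bv_{\bar K}$ be a uniformly random orthonormal system in $\mathbb R^d$. Set $\bc_r=\bv_r-\bv_{r+1}$ for $r<\bar K$, and $\bc_{\bar K}=\sqrt{1-q}\,\bv_{\bar K}$. For a small $\varsigma\in(0,1)$, \emph{link} $r$ is the function
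\[
\psi_r(\bw)=\tfrac12\max\big\{0,|\ip{\bc_r}\bw|-\varsigma\gamma(\bw)\big\}^2,\qquad\gamma(\bw)=\sqrt{1+\|\bw\|^2}.
\]
A client that \emph{holds} the set $\mathcal I_i$ of links has the loss
\[
F_i(\bw)=\frac{\mu'}2\|\bw\|^2-\rho\ip{\bv_1}\bw+\beta\sum_{r\in\mathcal I_i}\psi_r(\bw),\qquad\rho=\sqrt{\frac{\mu'\Delta}{1-q}}.
\]
In the \emph{base instance}, $\lfloor k/2\rfloor$ members of each group hold the odd links, another $\lfloor k/2\rfloor$ hold the even links, and any remaining member holds none.

The \emph{reach} of $\bw$ is the least $r\ge0$ such that $|\ip{\bv_s}\bw|\le\varsigma\gamma(\bw)/2$ for all $s>r$. At a point of reach at most $r$, all links $s>r$ have zero gradient.

\subsection{Supporting Lemmas}
\begin{lemma}\label{l4}
For all sufficiently small $\varsigma$, independently of $d$ and of the $\bv_r$, every assignment of links satisfies Assumption \ref{a1}. Moreover, in the base instance $\delta(\mathbf 0)\le\Delta$, and $\delta(\bw)\ge\Delta q^{2K}/16$ for every $\bw$ of reach at most $K$.
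\end{lemma}
\begin{proof}
The gradient of $\psi_r$ is locally Lipschitz, and it vanishes where $h=|\ip{\bc_r}\bw|-\varsigma\gamma(\bw)\le0$. Where $h>0$, the Hessian is $\nabla h\nabla h^\top-\varsigma h\nabla^2\gamma$. We have $\|\nabla\gamma\|\le1$, $h\le2\gamma$ and $0\preceq\nabla^2\gamma\preceq\mathbf I/\gamma$. So this Hessian lies between $-2\varsigma\mathbf I$ and $\bc_r\bc_r^\top+5\varsigma\mathbf I$. Also $\sum_r\bc_r\bc_r^\top\preceq4\mathbf I$. Along every line, the second derivative of $F_i$ therefore lies almost everywhere in
\[
[\,\mu'-2\beta\bar K\varsigma,\ \mu'+4\beta+5\beta\bar K\varsigma\,].
\]
For small $\varsigma$ this interval is contained in $[\mu,L]$, because $\mu'+4\beta\le7L/8$.

As $\varsigma\to0$, the base objective converges on bounded sets, uniformly in $d$ and the $\bv_r$, to
\[
Q(\bw)=\frac{\mu'}2\|\bw\|^2-\rho\ip{\bv_1}\bw+\frac{\beta'}2\sum_r\ip{\bc_r}\bw^2.
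\]
All minimizers have norm at most $\rho/\mu$. By strong convexity, the minimizer and the minimum value converge as well. The stationarity equations show that $Q$ is minimized at $y\sum_rq^{r-1}\bv_r$, where $y=\rho(1-q)/\mu'$. Hence $Q(\mathbf 0)-\min Q=\rho y/2=\Delta/2$. The part of this minimizer beyond index $K$ has squared norm
\[
y^2q^{2K}\frac{1-q^{2(\bar K-K)}}{1-q^2}\ge\frac{\Delta q^{2K}}{5\mu}.
\]
Let $\bw$ have reach at most $K$. Either $\|\bw-\bw^*\|^2\ge\Delta/\mu$, or $\gamma(\bw)$ is bounded independently of $\varsigma$ and the coordinates of $\bw$ beyond $K$ are $\mathcal O(\varsigma)$. For small $\varsigma$, both cases give $\|\bw-\bw^*\|^2\ge\Delta q^{2K}/(8\mu)$. Strong convexity finishes the proof.
\end{proof}

Fix such a $\varsigma$. In the next two lemmas, also fix the schedule of the $T$ rounds. Couple the executions on different assignments by using the same $\bv_r$ and the same protocol randomness. Put
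\[
\eta=\frac{4(MET+1)\bar K}{\varsigma^2(d-\bar K)}.
\]

\begin{lemma}\label{l5}
1) If two assignments differ only in links $s>r$, their executions agree until the first query of reach greater than $r$ has been issued.
2) If nobody holds link $s$, then some query or the output has reach greater than $s$ with probability at most $\eta$.
\end{lemma}
\begin{proof}
All earlier queries receive identical answers, which proves 1). For 2), part 1) lets us delete all links above $s$ as well. The execution then depends on the orthonormal system only through $\bv_1,\dots,\bv_s$. Given these vectors and the protocol randomness, each later $\bv_r$ is uniform on a unit sphere in dimension $d-s$. For a query or output $\bw$, Chebyshev's inequality bounds the probability of $|\ip{\bv_r}\bw|>\varsigma\gamma(\bw)/2$ by $4/(\varsigma^2(d-s))$. Take a union bound.
\end{proof}

From now on $t$ indexes rounds. Let $P(t,r)$ be the probability that, in the base instance, some query in rounds $1,\dots,t$ has reach greater than $r$.

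\begin{lemma}\label{l6}
Let $r+2\le K$ and $0\le t<t'\le T$.

1) $P(t+1,r+2)\le P(t,r)+N\eta$.

2) If every group has a member that is not drawn in rounds $t+1,\dots,t'$, then
\[
P(t',r+2)\le Ne^{N\epsilon}\big(NP(t,r)+\eta\big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that all queries through round $t$ have reach at most $r$. By Lemma \ref{l5}, it is the same event for all assignments that differ from the base only in links above $r$. Fix a client $i$, and choose a link $s\in\{r+1,r+2\}$ that it does not hold.

1) Delete link $s$ from all clients. On $\mathcal E$, the execution is unchanged until the local computation of round $t+1$ begins. The queries of $i$ in that round are also unchanged, because $F_i$ is the same and no communication occurs. By Lemma \ref{l5}, the probability that $\mathcal E$ holds and one of these queries has reach greater than $r+2$ is at most $\eta$. Sum over $i$.

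2) Let $\mathcal B_i$ be the event that a query of $i$ through round $t'$ has reach greater than $r+2$. If $i$ is not drawn in rounds $t+1,\dots,t'$, then $\Pr(\mathcal B_i)\le P(t,r)$. Otherwise, choose in each group a member $j$ that is absent in these rounds; necessarily $j\ne i$. We remove link $s$ from the group as follows. If $j$ holds it, \emph{delete} it from $j$. Then, for each other holder in turn, \emph{transfer} the link from that holder to $j$ and delete it from $j$. Over all groups there are at most $N$ operations of each kind. None changes $F_i$, and all intermediate assignments are instances by Lemma \ref{l4}.

Consider a deletion. All queries of $j$ through round $t'$ were made by round $t$. On $\mathcal E$ they have reach at most $r<s$, so the execution through round $t'$ is unchanged. Hence
\[
\Pr\nolimits_{\rm before}(\mathcal B_i)\le\Pr\nolimits_{\rm after}(\mathcal B_i)+P(t,r).
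\]

Consider a transfer. The two instances are $\{i\}$-equivalent. For a fixed orthonormal system, the event that the given schedule occurs and $\mathcal B_i$ holds is determined by the view. Apply Definition \ref{d1}, divide by the probability of the schedule, and average over the orthonormal system. This gives
\[
\Pr\nolimits_{\rm before}(\mathcal B_i)\le e^\epsilon\Pr\nolimits_{\rm after}(\mathcal B_i).
\]

At the end nobody holds link $s$, so $\mathcal B_i$ has probability at most $\eta$. In the base instance it therefore has probability at most $e^{N\epsilon}(NP(t,r)+\eta)$. Sum over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Extend the schedule indefinitely and divide it into phases. A phase ends with the first round by which some group has had all its members drawn within that phase. The phase lengths are independent and identically distributed.

Let $h=\lfloor N\lambda_k/(2M)\rfloor$. Since $1-1/N\ge e^{-2/N}$, a given client appears in $h$ rounds with probability at most $1-e^{-\lambda_k}=(2n)^{-1/k}$. Occupancy counts of independent draws are negatively associated \cite{dr}. In particular, the probability that $k$ given clients all appear is at most the product of their individual probabilities. Hence some group is completely drawn in $h$ rounds with probability at most $1/2$. Each phase thus has length at least $h+1\ge\tau_k/2$ with probability at least $1/2$. By Hoeffding's inequality, at least $K_0/4$ of the first $K_0$ phases are this long with probability at least $1-e^{-2}$. In that case these phases cover all $T$ rounds.

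Fix a schedule whose $T$ rounds meet at most $K_0$ phases. In each phase, truncated at $T$, apply part 2) of Lemma \ref{l6} to all rounds but the last, and part 1) to the last round. Starting from $P(0,0)=0$, we obtain $P(T,4K_0)\le A\eta$, where $A$ depends only on $N$, $\epsilon$ and $K_0$.

If all queries have reach at most $4K_0$, deleting link $K$ does not change the output. By Lemma \ref{l5}, the output therefore has reach greater than $K$ with probability at most $(A+1)\eta$. Choose $d_0$ so that this is at most $1/10$ for $d\ge d_0$. Then, with probability at least $0.9(1-e^{-2})>1/2$, Lemma \ref{l4} and \eqref{qq} give
\[
\delta(\bw_T)\ge\frac{\Delta q^{2K}}{16}\ge c\Delta\exp\Big(-\frac{CT}{\tau_k\sqrt\kappa}\Big).
\]
Some fixed orthonormal system attains at least this probability, which proves \eqref{lower}.

The last assertion is the standard two-point bound. Fix a unit vector $\be$ and put $\zeta^2=\min\{2\Delta/\mu,\sigma^2/(4\mu^2MET)\}$. Give all clients the loss $\frac\mu2\|\bw-\zeta\be\|^2$, or give all the loss $\frac\mu2\|\bw+\zeta\be\|^2$. In both cases let the noise be $\mathcal N(0,\sigma^2)\be$. By the chain rule, the Kullback--Leibler divergence between the two executions is at most $2MET\mu^2\zeta^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of the two instances the error is at least $\mu\zeta^2/2$ with probability at least $1/4$.
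\end{proof}

\end{document}
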